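\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Calm}{\mathrm{Calm}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\title[Rare cooperators on the line]{Spatialized prisoner's dilemma on the line:
rare cooperators survive when the reward is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Epstein's Demographic Prisoner's Dilemma, random walkers accumulate the payoffs of their games and die when they are ruined. We study Gibaud's version without births, on $\Z$, started from a Poisson configuration with a proportion $\eps$ of cooperators.

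Firstly we check that in the mean field model cooperators die out when $\eps$ is small, however large the reward. Then we prove that the spatial model can have no such threshold. If the reward is large enough in terms of the other parameters, and the temptation is at most a fixed multiple of it, then for every $\eps>0$ a positive density of cooperators lives forever. Their final share of the population is bounded below independently of $\eps$.
\end{abstract}

\maketitle

\section{Introduction}

A recurring question about populations of playing particles is whether space changes who survives. Durrett and Levin \cite{DL} showed on examples that the answer depends on the level of description. Two levels matter here.
\begin{itemize}
\item In the mean field approach, each opponent is a fresh sample from the whole population.
\item In the particle system approach, individuals are discrete and play where they stand, so the same two individuals can meet many times.
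\end{itemize}

Epstein \cite{Ep} observed in simulations of his Demographic Prisoner's Dilemma that unconditional cooperators can persist among defectors, and he asked for a mathematical treatment. Gibaud \cite{G1} formulated a version without births as a Markov process. He proved that fast motion followed by a large population limit leads to a mean field model. We keep his rules, put the particles on the line, fix their speed and let time go to infinity. The model is the following.
\begin{enumerate}
\item Initially the sites of $\Z$ carry independent Poisson numbers of cooperators and of defectors, with means $\lambda\eps$ and $\lambda(1-\eps)$. Strategies never change.
\item The particles perform independent simple symmetric random walks of rate $d>0$.
\item Each particle starts with wealth $w_0>0$ and dies when its wealth becomes non positive.
\item Two living particles on the same site play at rate $v>0$, and the payoffs are added to their wealths. Here $T>R>0$ and $S>P>0$.
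\begin{itemize}
\item Two cooperators each receive $R$.
\item In a mixed game the defector receives $T$ and the cooperator loses $S$.
\item Of two defectors, one, chosen by a fair coin, loses $2P$. The other loses nothing.
\end{itemize}
\end{enumerate}

The main contribution of this article is to prove that, for large $R$, space removes the threshold on $\eps$ that the mean field model predicts.

The closest earlier result is also due to Gibaud \cite{G2}. On a fixed torus, with births and a bounded population, he proved that cooperators live forever with positive probability when $R$ is large. His condition on $R$ depends on the size of the torus and on the bound on the population, so it does not apply to large systems. He also proved survival in a linearized mean field model when $\eps R>(1-\eps)S$. Dorofeenko and Shorish \cite{DS} derived a reaction-diffusion approximation under an independence assumption. For immobile players on $\Z$ who imitate their best neighbor, Foxall and Lanchier \cite{FL} showed that, for some payoffs, cooperators persist from any positive density because certain finite patterns are frozen. No pattern is frozen in our model, since every group disperses. Lanchier and Reed \cite{LR} studied ruin for immobile agents who share their wealth.

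Let us state the results.

\step{Particle system approach}
Let $\rho_C(t)$ and $\rho_D(t)$ be the mean numbers per site of living cooperators and living defectors. Both are non increasing in $t$.

\begin{theorem}\label{main}
Fix $\lambda,d,v,w_0>0$, $S>P>0$ and $\kappa>1$. There exist $R_0,C,\gamma>0$, depending only on these parameters, such that for all $R\ge R_0$, all $T\in(R,\kappa R]$ and \emph{all} $\eps\in(0,1]$, the model on $\Z$ satisfies
\[
R^{-1}\eps^{2+R^{-\gamma}}\le\rho_C(\infty)\le C\eps^2
\qquad\text{and}\qquad
\rho_D(\infty)\le R\,\rho_C(\infty).
\]
In particular, almost surely a positive density of cooperators never dies.
\end{theorem}

The usual condition $2R>T-S$ of the prisoner's dilemma is covered by $\kappa=3$. However small $\eps$ is, cooperators end up forming at least a fraction $1/(1+R)$ of the living population.

\step{Mean field approach}
Up to a constant time change, the limit obtained in \cite{G1} is the following. Let $p_C(t)$ and $p_D(t)$ be the masses of living cooperators and defectors, with $p_C(0)=\eps=1-p_D(0)$ and initial wealth $w_0$. A living cooperator gains $R$ at rate $p_C(t)$ and loses $S$ at rate $p_D(t)$. A living defector gains $T$ at rate $p_C(t)$ and loses $2P$ at rate $p_D(t)/2$.

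\begin{proposition}\label{mf}
There exists $c_*>0$, depending only on $S/P$, such that $p_C(\infty)=0$ whenever $\eps R<c_*(1-\eps)S$.
\end{proposition}

Here is the reason for the difference. By time $t$, two cooperators who start together play about $\sqrt t$ times. Defectors without income ruin each other until boundedly many remain on a length $\sqrt t$. The couple can afford these. The danger is that it feeds the defectors it meets, who then accumulate around it. It would take of order $R$ of them to ruin the couple. The key step shows that their number stays below $R^{1-\beta}$ for some $\beta>0$: a defector who drifts away from the couple is ruined by the other defectors. Hence the density of couples decays like a very small power of $t$, much more slowly than $t^{-1/2}$. The couples therefore reach each other, and at that time the defectors are too few to stop them.

The system is not monotone, and the surviving couples are selected by an event whose probability tends to $0$ with $\eps$. Our estimates must hold under this selection.

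In Section \ref{model} we construct the model and collect basic estimates. In Section \ref{secmf} we prove Proposition \ref{mf}. Section \ref{tools} contains two tools. In Section \ref{dilute} we follow the couples while they are far apart. In Section \ref{surv} we prove Theorem \ref{main}. The last section says what the proof does not cover.

\section{The Model}\label{model}

We give each particle a walk that continues after its death. We give each pair a Poisson clock of rate $v$ marked with fair coins. A ring while the two walks are on the same site is an \emph{appointment}. It is a game if both particles are alive. Thus two particles alive at time $t$ have played all their appointments up to $t$. For each $t$, almost surely infinitely many edges on both sides of the origin are not crossed before $t$. So the process is well defined, and we denote by $(\F_t)$ its filtration.

\step{Notations}
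The constants $c,C>0$ depend only on $\lambda,d,v,w_0,S,P,\kappa$, and $R$ is always assumed large in terms of these. We put $\tau_0=0$ and $\tau_j=4^j$ for $j\ge1$. The interval $[\tau_j,\tau_{j+1}]$ is called \emph{step $j$}. The \emph{income} of a particle is the total amount it has received in games with cooperators.

The \emph{density} of a translation invariant set of particles is the mean number of its members starting at $0$. By the ergodic theorem it is also their spatial frequency. We compute densities with the Mecke formula \cite[Theorem 4.4]{LP}: the mean of a sum over $k$-tuples of distinct cooperators is $(\lambda\eps)^k$ times the sum, over $k$ sites, of the expectation in the system with cooperators added at these sites.

\medskip
Let us recall some facts on random walks. The kernel $p_t$ is symmetric and unimodal, and $p_t\le Ct^{-1/2}$. For $u\ge1$, $t\in[u^2/4,u^2]$ and $|y|\le Au$, we have $p_t(y)\ge c_A/u$.

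\begin{lemma}\label{rw}
Let $u\ge1$ and let $X$ be a walk. Let $G$ be the number of its appointments, in a given subinterval of $[0,4u^2]$, with a particle following a deterministic path $\omega$.
\begin{enumerate}
\item[(a)] $\PP(\max_{t\le4u^2}|X_t-X_0|>yu)\le Ce^{-4y}$. The diameter $\varrho$ of the range of $X$ on $[0,t]$ satisfies $\E e^{\varrho/(1+\sqrt t)}\le e^{C\sqrt t/(1+\sqrt t)}$.
\item[(b)] $\E G\le Cu$, $\ \E G^2\le Cu\,\E G$, and $\E e^{cG/u}\le1+\E G/u$.
\item[(c)] If the subinterval is $[u^2/2,u^2]$ and $|\omega-X_0|\le Au$ on it, then $\PP(G\ge c_Au)\ge c_A$. The same holds if we count only appointments with a prescribed coin.
\item[(d)] Two independent walks at initial distance $\Delta$ have at most $k$ appointments before time $u^2$ with probability at most $C(\Delta+k+1)/u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from the exponential martingale with parameter $4/u$; for $t\le1$ we bound $\varrho$ by the number of jumps. By the Markov property and $p_t\le Ct^{-1/2}$, the $n$-th factorial moment of $G$ is at most $n!(Cu)^{n-1}\E G$, which gives (b). In (c) we have $\E G\ge c_Au$, and we apply the Paley--Zygmund inequality.

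For (d), let $\sigma$ be the time the difference walk needs to reach a given neighbor. Then $\E(1-e^{-\sigma/u^2})\le C/u$. The same bound holds for the time needed to get an appointment from $0$, which consists of a geometric number of holding times and such passages. We conclude by subadditivity of $1-e^{-t/u^2}$ and Markov's inequality.
\end{proof}

A defector can only be killed by another defector, who is on the same site and survives the game. Start from a living defector at a stopping time, follow it, and pass to the killer whenever the current defector dies. We call this path a \emph{lineage}, as for coalescing random walks. It always sits on a living defector. A lineage and a cooperator move and have appointments as two independent particles do.

We call a cooperator a \emph{novice} until its first game with another cooperator, and \emph{initiated} afterwards.

\begin{lemma}\label{novice}
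Let $\eps\le1/2$. Add finitely many cooperators to the system, and let $\cc$ be one of them.
\begin{enumerate}
\item[(a)] $\PP(\cc\text{ is a living novice at time }t)\le Ct^{-3/5}$.
\item[(b)] The probability that $\cc$ is initiated by another given added cooperator, at initial distance $y$, is at most $C(1+y)^{-11/10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A living novice has played fewer than $w_0/S$ games. Let $s=t^{1/5}$. By Lemma \ref{rw}(d), applied to the lineage of the nearest defector, $\cc$ is a living novice at time $s$ with probability at most $Cs^{-1/2}$. If it shares a site with a living defector during $[s,t/2]$, we start a lineage at the first such time. This case contributes at most $Cs^{-1/2}t^{-1/2}=Ct^{-3/5}$.

For the other case, consider the lineages of the first defectors at initial distance at least $s$ on each side of $\cc$. Except with probability $Ce^{-c\sqrt s}$, at time $s$ they surround $\cc$ within distance $4s$. Until one of them meets $\cc$, the product of the two gaps plus $d$ times the time is a martingale (a classical identity; see \cite{SS} for meeting times of three walks). So the mean meeting time is at most $16s^2/d$, and this case contributes at most $Cs^2/t=Ct^{-3/5}$.

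For (b), either the two walks meet before time $y^{11/6}$, or $\cc$ is a living novice at that time. We use Lemma \ref{rw}(a) and item (a).
\end{proof}

By the Mecke formula,
\begin{equation}\label{init}
\text{cooperators initiated from initial distance $\ge y$ have density}\le C\eps^2(1+y)^{-1/10}.
\end{equation}
No cooperator remains a living novice forever, so $\rho_C(\infty)\le C\eps^2$. This bound and the case $y=0$ of \eqref{init} are trivial for $\eps>1/2$.

\section{Extinction in the mean field model}\label{secmf}

\begin{proof}[Proof of Proposition \ref{mf}]
Let $\xi_1,\xi_2,\dots$ be fair $\{0,1\}$-valued coins. Since $P<S$, the event that $2P(\xi_1+\dots+\xi_n)\le Sn$ for all $n$ has a probability $c_*>0$. Couple a cooperator and a defector so that they gain at the same times, and so that the defector loses $2P\xi_n$ at the $n$-th loss of the cooperator. On the above event, which is independent of the cooperator, the defector is alive whenever the cooperator is. Hence $p_D(t)\ge c_*(1-\eps)p_C(t)/\eps$.

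If $p_C(\infty)>0$, the drift $Rp_C-Sp_D$ is then bounded above by a negative constant. So the cooperator dies almost surely, which is a contradiction.
\end{proof}

\section{Crowding and decorrelation}\label{tools}

\subsection{Crowding}
Let $O$ be a set of one or two sites, and let $W_n$ be the set of sites within distance $2^n$ of $O$. Let $A_{j,n}$ be the set of particles that start in $W_n$ and are alive at $\tau_j$. Let $\Gamma_{j,n}$ be the number of cooperators in $A_{j,n}$.

\begin{definition}
Let $n\ge j+6$ and $x=2^{n-j}$. There is an \emph{overflow} at $(j,n)$ if $|A_{j,n}|>\exp(x^{1/20})$ when $j\ge1$, or if $|A_{0,n}|>10\lambda2^n$ when $j=0$. There is an \emph{accident} at $(j,n)$ if one of the following happens during step $j$.
\begin{itemize}
\item A member of $A_{j,n}$ moves by more than $x^{1/10}2^j$.
\item Two members have more than $x^{1/10}2^j$ appointments.
\item Some $M$ members, with $x^2\le M\le10\lambda2^n$, all stay in $W_{n+1}$ and have fewer than $c_1M^22^j/x$ appointments among themselves.
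\end{itemize}
The event $\Calm(m,n)$ holds if, for all $n'\ge n$, there is no overflow at $(0,n')$ and no accident at $(j,n')$ for $j\le m$.
\end{definition}

\begin{lemma}\label{acc}
Let $c_1$ be a small enough constant. If there is no overflow at $(j,n)$, then an accident at $(j,n)$ has probability at most $C\exp(-x^{1/20})$ given $\F_{\tau_j}$.
\end{lemma}

\begin{proof}
We may assume that $x$ is large. The first two kinds of accident are handled by Lemma \ref{rw}(a),(b) and a union bound.

For the third, fix $M$ members and put $\delta=\lceil36\cdot2^n/M\rceil\le C2^n/M$. The step contains at least $c4^j/\delta^2\ge cx^2$ disjoint periods of length $\delta^2$. The set $W_{n+1}$ is covered by $M/2$ intervals of $\delta$ sites. So, as long as the $M$ particles are in $W_{n+1}$, each period begins with at least $M/4$ disjoint pairs at distance at most $\delta$. By Lemma \ref{rw}(a),(c), each pair independently has at least $c\delta$ appointments in the period with probability at least $c$. Hence the total is at least $cM4^j/\delta\ge c_1M^22^j/x$, except with probability $e^{-cMx^2}$. We sum over $M$ and over the at most $|A_{j,n}|^M$ subsets.
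\end{proof}

\begin{lemma}\label{calm}
Let $x=2^{n-m}\ge64$ and $Z_{m,n}=\sum_{j\le m}2^{-0.9(m-j)}\Gamma_{j,n+1}$. On $\Calm(m,n)$ the following holds up to time $\tau_{m+1}$.
\begin{enumerate}
\item[(a)] For $n'\ge n$, a living particle from $W_{n'}$ is within $2^{n'}/10$ of its starting point. In particular, particles from $W_n$ only play with particles from $W_{n+1}$.
\item[(b)] The income of a particle from $W_n$ is at most $CRx^{1/10}2^mZ_{m,n}$. The income coming from a given set of cooperators satisfies the same bound, with $\Gamma$ restricted to that set.
\item[(c)] A set of defectors in $A_{m+1,n}$ with average income at most $w2^m$ has at most $Cx(x+w)$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b) we sum over the steps, using $\sum_{j\le m}2^{(n'-j)/10+j}\le2^{n'}/10$ and $T\le\kappa R$. For (c), suppose that the set has $M\ge x^2$ members. They have played all their mutual appointments, and each of these games has cost the set $2P$. Their total wealth is positive, so $2Pc_1M^22^m/x\le M(w_0+w2^m)$.
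\end{proof}

Let $V_j$ be the number of particles alive at $\tau_j$ that are in $[0,2^j]$ at time $0$ or at time $\tau_j$. For $N\ge1$, we say that the population is \emph{$N$-bounded up to $m$} if $\E V_j^{1/2}\le N$ for all $j\le m$. Then $\E|A_{j,n}|^{1/2}\le C2^{n-j}N$ for deterministic $O$. Markov's inequality, the Poisson tail and Lemma \ref{acc} give
\begin{equation}\label{pcalm}
\PP(\Calm(m,n)\text{ fails})\le CN\exp(-x^{1/20}/4),\qquad x=2^{n-m}.
\end{equation}

\subsection{Decorrelation}
The \emph{record} of a half-line consists of the strategies, trajectories and wealths, until death or until $\tau_m$, of the particles that visit it alive by time $\tau_m$.

\begin{lemma}\label{mix}
Suppose that the population is $N$-bounded up to $m$. Two events determined by the records of two half-lines at distance $L2^m$ have covariance at most $CNL^{-1/7}$ in absolute value.
\end{lemma}

\begin{proof}
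Cut the line at the middle of the gap. Build a second system by resampling the particles that start on the right of the cut, with all their clocks. A \emph{relay} is a path that always follows a particle alive in one of the two systems, and that changes particle only when both are on the same site.

A common particle can first differ in the two systems only through a game with a particle that already differs or is not common. So a relay leads to it from the right of the cut. Hence the left record is the same in both systems, unless a relay crosses, in one direction or the other, one of the two left quarters of the gap. Resampling the left side instead gives a third system, independent of the second. It is thus enough to bound the probability of such a crossing.

Fix a step $j<m$, and put $u=2^j$. Let $Q\ge N$ be a large integer and $\sqrt t=c_2u/Q^3$, with $c_2$ small. Call a block of length $Qu$ \emph{fast} if a relay crosses it in time at most $t$ during the step. Consider the particles alive at $\tau_j$ in either system.
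\begin{itemize}
\item More than $Q^4$ of them are then within $Qu$ of the block with probability at most $CN/Q$.
\item One of the others reaches the block with probability at most $CN\sum_{k\ge Q}e^{-2k}$. This uses Lemma \ref{rw}(a) and $\min(1,y)\le\sqrt y$.
\end{itemize}
Otherwise, if the block is fast, the ranges of at most $Q^4$ given particles have total diameter at least $Qu$ in one of $CQ^6$ time windows of length $2t$. By Lemma \ref{rw}(a), this has probability at most
\[
CQ^6\exp\Big(-\frac{Qu-CQ^4\sqrt t}{1+\sqrt{2t}}\Big)\le CQ^6e^{-cQ}.
\]
So a block is fast with probability at most $CN/Q$. If a relay crosses $8u^2/t=CQ^6$ consecutive blocks in one step, then half of them are fast. By Markov's inequality, a given interval of length $Xu$ is crossed in step $j$ with probability at most $CNX^{-1/7}$.

Finally, mark consecutive intervals of lengths $X_j2^j$, $j=0,\dots,m-1$, inside a quarter of the gap, with $X_j=cL2^{(m-j)/2}$. A relay that crosses the quarter in this order crosses the $j$-th interval during step $j$ for some $j$. We sum over $j$.
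\end{proof}

\section{The dilute phase}\label{dilute}

\subsection{Framework and goal}
We follow the cooperators until the mean distance between them is a fixed power of $R$ times the diffusive length.

\step{Notations}
Let $\eta=10^{-3}$ and $B=10^7$. Let $h=2^a$ be the power of two in $[R^{1/100},2R^{1/100})$, and let $\Lambda=\lfloor R^{3/10000}\rfloor$. The constant $\beta\in(0,1/100)$ is fixed in Step 4 below. Let $A_0\ge4$ be a power of two such that, for all $u\ge1$, a walk moves by more than $A_0u/2$ before time $u^2$ with probability at most $1/20$. Let $K$ be the smallest power of $A_0$ with $K\ge R^{\beta/20}$, and let $\theta=K^{-1/2}$.

Let $f_j$ be the density of initiated cooperators alive at $\tau_j$, and let $y_j=2^jf_j$. By Lemma \ref{novice} and \eqref{init}, for $\eps\le1/2$,
\begin{equation}\label{rhoC}
f_j\le C\eps^2,\qquad\rho_C(\tau_j)\le f_j+C\eps2^{-1.2j}.
\end{equation}
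Two cooperators form a \emph{rich couple at step $j$} if, at time $\tau_j$, they are within distance $K2^j$ and each has wealth at least $R2^j/K$.

\subsection{Statement of the theorem}

\begin{theorem}\label{dil}
Let $\eps\le R^{-B^3}$. There exists $m$ with $R^{-3B}\le y_m\le3R^{-3B}$ such that the following holds.
\begin{enumerate}
\item[(i)] The population is $R$-bounded up to $m$, $f_m\ge c\eps^{2+3\theta}$ and $\rho_C(\tau_m)\le Cf_m$.
\item[(ii)] The number $\nu$ of defectors from $[0,2^m)$ alive at $\tau_m$ satisfies $\PP(\nu>z)\le y_mz^{-1-10^{-5}}$ for $z\ge R^{B/2}$.
\item[(iii)] The defectors alive at $\tau_m$ with income above $R^{1/2}2^m$ have density at most $CR^{1-\beta}f_m\log R$.
\item[(iv)] With probability at least $1-C/K$, two cooperators from $[0,K^3/f_m]$ form a rich couple at step $m$.
\end{enumerate}
\end{theorem}

\subsection{Preliminary work}

\begin{lemma}\label{couple}
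Let $\cc,\cc'$ be cooperators alive at $\tau_j$ and then at distance at most $\Delta$. For $j\le i<j+Q$, let $\mathcal D_i$ be an $\F_{\tau_i}$-measurable set of at most $RK^{-10}$ defectors. Let $i_0$ be the first integer with $2^{i_0}\ge K(\Delta+2^j)$. Outside an event of probability $CQ/K$ given $\F_{\tau_j}$, the following implication holds. Suppose that
\begin{itemize}
\item in each step $i$, they play with no defector outside $\mathcal D_i$;
\item either both are alive at $\tau_{i_0}$, or they form a rich couple at step $j$ and $\Delta=K2^j$.
\end{itemize}
Then they form a rich couple at every step $i\in[i_0,j+Q]$.
\end{lemma}

\begin{proof}
By Lemma \ref{rw}(a),(b),(d), for each $i$ the following two statements fail with probability at most $C/K$. Their appointments with the sets $\mathcal D_j,\dots,\mathcal D_i$, in the corresponding steps, number at most $RK^{-9}2^i$. If $i\ge i_0$, they have at least $2^{i+1}/K$ mutual appointments in $[\tau_j,\tau_i]$ and are within $K2^i$ at $\tau_i$.

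Assume all these statements. If both are alive at $\tau_i$ with $i\ge i_0$, each has wealth at least $(2RK^{-1}-SRK^{-9})2^i$. So the couple is rich and survives step $i$. A couple that is rich at step $j$ survives until $\tau_{i_0}$, because $2^{i_0}\le4K^22^j$.
\end{proof}

Fix a horizon $m$ and two cooperators $\cc,\cc'$. We take for $O$ the set of their starting points. Let $\Gamma^\circ_{j,n}$ be the number of other cooperators in $A_{j,n}$, and let $\J_j$ be the set of defectors in $A_{j,j+a}$. We say that the pair is \emph{$n$-isolated} if
\[
\Gamma^\circ_{j,n'}\le R^{-1}2^{0.8(n'-j)}\qquad\text{for all }0\le n'\le n\text{ and }j\le\min(n',m).
\]

\begin{lemma}\label{recruit}
Let $j\le m$ and $x=2^{n-j}$. Suppose that $\Calm(j,n)$ holds and that the pair is $(n+1)$-isolated.
\begin{enumerate}
\item[(a)] Up to $\tau_{j+1}$, a particle from $W_n$ receives at most $CR2^n$ from $\cc,\cc'$ and at most $C2^n$ from the other cooperators. Moreover $|A_{j+1,n}|\le CRx^2$.
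\item[(b)] Suppose also that $n=j+a$ and that the pair is $(n+2)$-isolated. Then in step $j$, $\cc$ and $\cc'$ only play with each other and with $\J_j$, and $|\J_{j+1}\setminus\J_j|\le Ch^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from Lemma \ref{calm}(b),(c), since $\sum_{i\le j}2^{0.9(n-i)+i}\le C2^n$.

For (b), Lemma \ref{calm}(a) shows that up to $\tau_{j+1}$ the pair plays with nobody from outside $W_n$. Also $\Gamma^\circ_{j,n}\le h/R<1$. The members of $\J_{j+1}\setminus\J_j$ start outside $W_n$, so their income is at most $Ch2^j$ by (a). We conclude by Lemma \ref{calm}(c).
\end{proof}

\begin{lemma}\label{start}
Let $m_0=\lceil B^2\log_2R\rceil$ and $\eps\le R^{-B^3}$. Then $f_{m_0}\ge c\eps^2$.
\end{lemma}

\begin{proof}
Add two cooperators at $0$. With probability at least $c$, during step $0$ they stay there and play, and no defector visits $0$. They then form a rich couple at step $1$.

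With probability tending to $1$ as $R\to\infty$, no other cooperator starts within $R2^{m_0}$, and $\Calm(j,j+a)$ holds for all $j\le m_0$. Indeed, for such $j$ and $n\ge j+a$, an overflow at $(j,n)$ implies one at $(0,n)$, so Lemma \ref{acc} applies. Lemma \ref{recruit} then gives $|\J_j|\le Ch^2m_0\le RK^{-10}$. We conclude by Lemma \ref{couple} and the Mecke formula.
\end{proof}

\subsection{Proof of Theorem \ref{dil}}
For $m\ge m_0$, consider the property
\[
(\mathrm H_m)\qquad f_{j+1}\ge2^{-\theta}f_j\ \text{ for }m_0\le j<m,\qquad\text{and}\qquad y_m\le3R^{-3B}.
\]
It holds for $m=m_0$, and $(\mathrm H_m)$ implies $(\mathrm H_j)$ for $m_0\le j\le m$. In Steps 1 to 5 we assume $(\mathrm H_m)$ and prove that $f_{m+1}\ge2^{-\theta}f_m$. By Lemma \ref{start} and \eqref{rhoC}, $(\mathrm H_m)$ gives
\begin{equation}\label{H}
f_j\le C2^{\theta(m-j)}f_m\ \ (j\le m),\qquad f_m\ge c\eps^22^{-\theta m},\qquad2^m\le1/f_m\le\eps^{-2.1}.
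\end{equation}

\step{Step 1: The population is $R$-bounded up to $m$}
Take $O=\{0\}$. By \eqref{rhoC} and \eqref{H}, for $i\le m$,
\begin{equation}\label{EZ}
\E Z_{i,n}\le C2^{n-i},\qquad
2^{-0.9(m-i)}\E Z_{i,n}\le C2^{n-m}\big(2^{-0.8(m-i)}y_m+\eps^{3/4}\big).
\end{equation}
Clearly $\E V_0^{1/2}\le R$. Suppose that the population is $R$-bounded up to $i<m$, and let $x=2^{n-i}\ge(\log R)^{30}$. On $\Calm(i,n)$, Lemma \ref{calm} gives $V_{i+1}\le CRx^2(1+Z_{i,n})$. By \eqref{pcalm} and \eqref{EZ}, $\PP(V_{i+1}>CRx^{22})\le Cx^{-19}$. Hence $\E V_{i+1}^{1/2}\le CR^{1/2}(\log R)^{330}\le R$.

\step{Step 2: Surviving couples are isolated}
Call a cooperator a \emph{seed} if another cooperator starts within $2^{\eta m}$ of it. Its \emph{mate} is the nearest one, with ties broken at random. The notions attached to a pair now refer to a seed and its mate.

By \eqref{init} and \eqref{H}, the initiated cooperators that are not seeds have density at most $2^{-\eta m/20}f_m$. By Lemma \ref{novice}, the density $e_j$ of seeds alive at $\tau_j$ is at most $f_j+C\eps^22^{\eta m-1.2j}$. So
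\begin{equation}\label{sel}
e_j\le C2^{m-j}f_m\ \ (j\le m),\qquad e_j\le C2^{\theta(m-j)}f_m\ \ (m/2\le j\le m).
\end{equation}
These bounds control the effect of selection. Put $n_*=m+\lceil\eta\log_2(1/y_m)\rceil$.

\begin{lemma}\label{isol}
For $n\le n_*$, the seeds alive at $\tau_m$ that are not $n$-isolated have density at most $CRf_m\big((2^nf_m)^{1/2}+2^{-\eta m}\big)$.
\end{lemma}

\begin{proof}
We bound the density of those for which isolation first fails at $n$, and then sum over $n$. Put $y=2^nf_m$. Then $y\le2y_m^{1-\eta}\le1$, and $\sum_{n\le n_*}\eps2^{0.2n}\le\eps^{1/2}\le2^{-m/5}$.

Suppose first that $y\le2^{-6\eta m}$. In the system with the pair added, Lemma \ref{novice} and the Mecke formula give
\[
\E\Gamma^\circ_{j,n}\le C(\eps2^{n-1.2j}+\eps^22^n+\eps).
\]
We apply Markov's inequality and sum over $j$ and over the position of the mate. The density is at most
\[
CR\eps^22^{\eta m}(\eps2^{0.2n}+\eps^22^n)\le CRf_m\big(2^{2\eta m}\eps2^{0.2n}+y^{1/2}\big).
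\]

Suppose now that $y>2^{-6\eta m}\ge\eps^{13\eta}$. Let $i$ be the largest integer with $i\le m$ and $2^i\le2^ny^{14}$. We have $2^n\ge cy\eps^{-2}$ and $2^m\ge2^n\eps^{3\eta}$. So $2^i\ge1/\eps$, and the novice term of \eqref{rhoC} at step $i$ is at most $Cf_m$. Since $2^{m-i}\le Cy^{-15}$, we get $2^n\rho_C(\tau_i)\le Cy^{0.9}$.

Let $I$ be an interval of length $2^{n-3}$, and suppose that one of our seeds starts in $I$. It is $(n-1)$-isolated but not $n$-isolated, so both of the following events occur.
\begin{itemize}
\item Some cooperator from $I$ is alive at $\tau_i$.
\item One of the two intervals at distance between $2^{n-2}$ and $2^{n+1}$ from $I$ has the following property. For some $j\le\min(n,m)$, at least $2^{0.8(n-j)}/(6R)$ cooperators from it are alive at $\tau_{\min(i,j)}$.
\end{itemize}
The first event has probability at most $Cy^{0.9}$. By \eqref{rhoC} and \eqref{H}, the second has probability at most $CR(y^{0.9}+\eps^{1/2})\le CRy^{0.9}$. On each side of $I$, Lemma \ref{mix} at time $\tau_i$ bounds the covariance by $CRy^2$. So both occur with probability at most $CRy^{1.8}$.

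By $(n-1)$-isolation, $I$ contains at most $2+2^{n_*-m}\le Cy^{-2\eta}$ of our seeds. Their density is thus at most $CR2^{-n}y^{1.7}\le CRf_my^{1/2}$.
\end{proof}

\step{Step 3: Surviving couples have a calm past}
Let $m_1=m-\Lambda$ if $m\ge2\Lambda$, and $m_1=0$ otherwise. Let $\mathcal I$ be the set of $(j,n)$ with $j\le m$ and $n\ge\max(j,m_1)+a$. A seed alive at $\tau_m$ is \emph{regular} if it is $n_*$-isolated and $\Calm(j,n)$ holds for all $(j,n)\in\mathcal I$. We show that the other seeds alive at $\tau_m$ have density at most $CR^{-B}f_m$. We discard the following ones.
\begin{itemize}
\item Those that are not $n_*$-isolated. Lemma \ref{isol} applies.
\item Those with an accident but no overflow at some $(j,n)\in\mathcal I$, or with an overflow at some $(0,n)\in\mathcal I$. By Lemma \ref{acc}, \eqref{sel} and the Poisson tail, their density is at most
\[
Cf_m\sum_{(j,n)\in\mathcal I}2^{m-j}\exp(-2^{(n-j)/20})\le Cf_m4^{\Lambda}\exp(-h^{1/20}).
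\]
This is enough, because $h^{1/20}\ge R^{5/10000}$.
\item Those that are $n_*$-isolated and have an overflow with $j\ge1$ and $n\ge n_*$. At most two of them start in $[0,2^m)$. By Step 1 and Markov's inequality, there is one with probability at most $CR\exp(-y_m^{-\eta/20}/4)\le y_m^2$. So their density is at most $2y_mf_m$.
\end{itemize}
For a remaining seed we argue by induction on $j$. Let $(j,n)\in\mathcal I$ with $j\ge1$ and $n<n_*$, and put $x=2^{n-j}\ge h$. On $\Calm(j-1,n)$, Lemma \ref{recruit}(a) gives $|A_{j,n}|\le CRx^2\le\exp(x^{1/20})$. So there is no overflow, and hence no accident, in $\mathcal I$.

\step{Step 4: Couples shed their defectors}
A regular seed is \emph{good} if $|\J_j|\le R^{1-\beta}$ for all steps $j\in[m-\Lambda/2,m]$. The following lemma is the key to the proof.

\begin{lemma}\label{shed}
If $\beta$ is a small enough constant, the regular seeds that are not good have density at most $R^{-B}f_m$.
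\end{lemma}

\begin{proof}
By Lemma \ref{recruit}(b), at most $Ch^2\Lambda\le R^{1/2}$ defectors enter the sets $\J_j$ between steps $m_1$ and $m$. If $m_1=0$ then $|\J_0|\le Ch$, and we are done. So assume that $m_1=m-\Lambda\ge m/2$. By Lemma \ref{recruit}(a), $|\J_{m_1+1}|\le CRh^2$.

Take the starting point of the seed as the origin. Let $q=\lceil2\beta\log_2R\rceil$ and let $a_0$ be a large constant. Cut the steps from $m_1+1$ to $m-\Lambda/2$ into at least $c\Lambda/\log R$ blocks of $a+a_0+q$ steps. For a block beginning at step $j$, put $j'=j+a+a_0$, $u=2^{j'}$ and $u_l=2^lu$. Call the block \emph{loaded} if at time $\tau_j$:
\begin{itemize}
\item $|\J_j|\ge R^{1-\beta}/2$;
\item the members of $\J_j$ have wealth at most $Ru$;
\item they and the living members of the pair are in $[-u,u]$.
\end{itemize}
For a regular seed the last two conditions always hold, by Lemmas \ref{calm}(a) and \ref{recruit}(a). So if a regular seed is not good, all its blocks are loaded. Given $\F_{\tau_j}$ and a loaded block, we consider three events.

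The first is that each living member of the pair moves by at most $Au$ during $[\tau_j,\tau_{j'}]$, and by at most $Au_l$ in step $j'+l$ for each $0\le l<q$. We fix the constant $A\ge1$ so that this has probability at least $(1-Ce^{-4A})^{2q+2}\ge2^{-q/1000}$. On this event they stay in $[-3Au_l,3Au_l]$ during step $j'+l$. We now condition on their paths.

Say that a member of $\J_j$ \emph{escapes} if both of the following hold.
\begin{itemize}
\item It has at most $A'u$ appointments with the pair during $[\tau_j,\tau_{j'}]$.
\item For each $l<q$, it begins step $j'+l$ in $[10Au_l,11Au_l]$ and spends this step in $[5Au_l,30Au_l]$.
\end{itemize}
For a large constant $A'$, Lemma \ref{rw}(b) and Donsker's theorem show that this has probability at least $c^q$, with $c$ independent of $\beta$. We fix $\beta$ so small that $c^q\ge2R^{-1/10000}$. Escapes are independent. The second event is that at least $R^{-1/10000}|\J_j|$ members escape. It has probability at least $3/4$.

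Given the path of an escapee, call another member of $\J_j$ its \emph{rival} if they have at least $c2^qu$ appointments in the last step of the block at which the coin designates the escapee. By Lemma \ref{rw}(a),(c), the other members are rivals independently, with probability at least $c$. The third event is that every escapee has at least $c|\J_j|$ rivals. It fails with probability at most $|\J_j|e^{-c|\J_j|}$.

Call a loaded block \emph{successful} if the three events occur. This is decided by the end of the block, and it has conditional probability at least $p=cR^{-\beta/500}$.

Consider a successful block of a regular seed. By Lemma \ref{recruit}(a), the wealth of an escapee at $\tau_j$ plus its income during the block is at most
\[
Ru+TA'u+Ch2^qu\le CRu.
\]
If this escapee and half of its rivals survived the block, it would have lost at least $c|\J_j|2^qu\ge cR^{1+\beta}u$, which is impossible. So either all escapees die, or half of the rivals of one of them die. In both cases a fraction at least $R^{-1/10000}$ of $\J_j$ dies.

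Thus, after $k$ successful blocks, $|\J_j|\le CRh^2(1-R^{-1/10000})^k+R^{1/2}$. For a regular seed that is not good, all blocks are therefore loaded and at most $CR^{1/10000}\log R$ are successful. By comparison with a binomial variable, this has probability at most $\exp(-cp\Lambda/\log R)$ given $\F_{\tau_{m_1}}$. By \eqref{sel}, the density to be bounded is at most
\[
Cf_m2^{\theta\Lambda}\exp(-cp\Lambda/\log R).
\]
This is less than $R^{-B}f_m$, because $\theta\le R^{-\beta/40}$.
\end{proof}

\step{Step 5: Few cooperators die in one step}
By Steps 2 to 4, the initiated cooperators alive at $\tau_m$ are good seeds, except for a density $CR^{-B}f_m$. Let $r=\lceil4\log_2R\rceil$, $m_2=m-r$ and $m_3=m-2r$. By \eqref{sel}, $e_{m_3}\le Cf_m$.

Consider first the good seeds whose mate is alive at $\tau_{m_2}$. We apply Lemma \ref{couple} with $j=m_3$, $\Delta=h2^{m_3}$ and $j+Q=m+1$. We take $\mathcal D_i=\J_i$ if $|\J_i|\le R^{1-\beta}$, and $\mathcal D_i=\emptyset$ otherwise. Its assumptions hold by Lemmas \ref{calm}(a) and \ref{recruit}(b). So, except for a density $Cf_mr/K$, these seeds form a rich couple with their mate at steps $m$ and $m+1$.

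Consider now the good seeds whose mate is dead at $\tau_{m_2}$. By Lemma \ref{recruit}, such a seed has no income in $[\tau_{m_2},\tau_m]$. So it plays at most $CRh2^{m_2}$ games with defectors before $\tau_m$. Follow the lineage of the defector initially nearest to the seed. Suppose that at $\tau_{m_2}$ it is farther than $R2^{m_2}$ from the starting point of the seed. Then either it started farther than $2^{m_2}$, or it moved by more than $R2^{(j+m_2)/2}/4$ in some step $j<m_2$. By \eqref{sel}, this concerns a density at most
\[
Cf_m\Big(2^me^{-c2^{m_2}}+\sum_{j<m_2}2^{m-j}\exp(-R2^{(m_2-j)/2})\Big)\le f_m/R.
\]
Otherwise we apply Lemma \ref{rw}(d) at $\tau_{m_2}$. The conditional probability of so few appointments with the lineage is at most $CRh2^{-r}\le1/R$. So these seeds have density at most $Cf_m/R$.

We get $f_{m+1}\ge(1-Cr/K)f_m\ge2^{-\theta}f_m$. We also get that
\begin{equation}\label{rich}
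\text{good seeds in a rich couple with their mate at step $m$ have density}\ge f_m/2.
\end{equation}

\step{Step 6: End of the proof}
By \eqref{rhoC}, $y_{m+1}\le2y_m+C\eps$. So $(\mathrm H_m)$ and $y_m<R^{-3B}$ imply $(\mathrm H_{m+1})$ and $y_{m+1}\ge2^{1-\theta}y_m$. From now on, $m$ is the first index after $m_0$ with $y_m\ge R^{-3B}$. It satisfies $(\mathrm H_m)$, and $2^m\ge\eps^{-3/2}$ by \eqref{rhoC}. For $0.8m\le i\le m$, property $(\mathrm H_i)$ holds, and the novices alive at $\tau_i$ have density at most $C\eps^{2.44}\le\eps^{0.3}f_m$. With \eqref{H} and Step 1, this proves (i).

\smallskip
\emph{Proof of} (ii). If $z>\eps^{-3}$, we use the Poisson tail. Otherwise let $i=m-\lfloor(\log_2z)/10\rfloor\ge0.8m$. Take $O=\{0\}$, and choose $n$ with $x=2^{n-m}$ of order $z^{10^{-6}}$. By \eqref{pcalm}, $\Calm(m-1,n)$ fails with probability at most $y_mz^{-2}$. When it holds,
\[
\nu\le CRx^2\big(1+\Gamma_{i,n+1}+2^{-0.9(m-i)}Z_{i,n}\big).
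\]
So $\nu>z$ forces one of the last two terms to exceed $z'=cz/(Rx^2)$. For the last term, \eqref{EZ} bounds the probability by $Cxy_mz^{-0.08}/z'$.

For the other term, cut $W_{n+1}$ into at most $z'/4$ intervals of a common length $2^{n'}\le C\max(1,x2^m/z')\le2^i$. If $\Gamma_{i,n+1}>z'$, then at least $z'/2$ cooperators of $A_{i,n+1}$ share their interval with two others. For the horizon $i$, each of them is a novice, or is initiated and not a seed, or is a seed that is not $n'$-isolated. We have $2^i\ge z^{0.4}$, $f_i\le Cz^\theta f_m$ and $2^{n'}f_i\le z^{-1/3}$. By Step 2, such cooperators have density at most $CRf_mz^{-\eta/60}$. Hence
\[
\PP(\Gamma_{i,n+1}>z')\le CR^2x^3y_mz^{-1-\eta/60}.
\]
Since $R\le z^{2/B}$, these bounds give (ii).

\smallskip
\emph{Proof of} (iii). Take $O=\{0\}$, $n=m+a$ and $i=m-\lceil2B\log_2R\rceil$. Let $E$ be the event that one of the following occurs.
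\begin{itemize}
\item $\Calm(m-1,n)$ fails.
\item $2^{-0.9(m-i)}Z_{i,n}>1/R$.
\item For some $j\in(i,m)$, the set $A_{j,n+1}$ contains a cooperator that is not a good seed for the horizon $j$.
\end{itemize}
By \eqref{pcalm}, \eqref{EZ} and Steps 2 to 4, $\PP(E)\le R^{1-B}y_m$. With (ii), this gives $\E[\nu;E]\le Cy_m$, which corresponds to a density $Cf_m$.

Outside $E$, a defector from $[0,2^m)$ receives at most $Ch2^m$ in the steps up to $i$. So if its income exceeds $R^{1/2}2^m$, it has played, in some step $j\in(i,m)$, with a seed that is good for the horizon $j$. These seeds have density at most $Cf_m$, and each plays with at most $R^{1-\beta}$ defectors in step $j$. We sum over $j$.

\smallskip
\emph{Proof of} (iv). Cut $\Z$ into intervals of length $2^m$. Mark an interval if a member of a rich couple at step $m$ starts in it, and the other member starts within $2^m$ of the first. By \eqref{rich} and isolation, an interval is marked with probability at least $y_m/4$.

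Let $i=m-\lceil50B\log_2R\rceil$. A marked interval contains the starting point of a cooperator alive at $\tau_i$. The latter events have probability at most $Cy_m$. For non adjacent intervals, their covariance is at most $y_m^2$ by Lemma \ref{mix}. So the number of marks in a group of $\lceil1/y_m\rceil$ consecutive intervals has mean at least $1/4$ and bounded second moment. It is positive with probability at least $c$.

The interior of $[0,K^3/f_m]$ contains $cK^3$ such groups at mutual distances at least $1/f_m$. By Lemma \ref{mix} at time $\tau_m$, the corresponding events have covariances at most $CRy_m^{1/7}\le1/R$. Chebyshev's inequality gives (iv). \qed

\section{Survival of cooperation}\label{surv}

\subsection{A survival criterion}
Once cooperators are within reach of each other, they survive even if no defector ever dies again. The proof is a multiscale argument, of the kind used for Poisson systems of walks in \cite{KS,HHSST}.

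\begin{proposition}\label{takeoff}
Fix $c_0,C_0>0$ and let $R$ be large. Start the dynamics from a translation invariant random configuration. Cut $\Z$ into cells of length $\ell$, and assume the following.
\begin{enumerate}
\item[(T1)] With probability at least $1-K^{-1/2}$, a cell contains a cooperator of wealth at least $RK^{-3}\ell$.
\item[(T2)] The number $\nu'$ of defectors in a cell satisfies $\E\nu'\le RK^{-11}$ and $\PP(\nu'>z)\le R^{C_0}z^{-1-c_0}$ for $z\ge1$.
\item[(T3)] Events determined by the configuration in two half-lines at distance $L\ell$ have covariance at most $R^{C_0}L^{-1/7}$ in absolute value.
\end{enumerate}
Then the cooperators who never die have density at least $1/(4\ell)$.
\end{proposition}

\begin{proof}
We measure lengths, wealths and numbers of appointments in units of $\ell$, and time in units of $\ell^2$. A \emph{$u$-interval} is a set $uz+[0,u)$ with $z\in\Z$. In each cell where it is possible, \emph{select} one cooperator as in (T1).

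We use auxiliary systems that contain only some selected cooperators and some defectors, and in which defectors never die. In these systems the wealth of a cooperator increases if we add cooperators or remove defectors. The true system dominates those that contain all the defectors. A cooperator is \emph{$u$-strong} if it is alive at time $u^2$ with wealth at least $RK^{-6}u^2$. Put $\mu=RK^{-10}$. A $u$-strong cooperator with at most $C\mu(Ku)^2$ appointments with defectors before time $(Ku)^2$ is still alive at that time.

Truncate the number of defectors in each of $L$ consecutive cells at $L^{1/20}$. By (T2), the excess has mean at most $CR^{C_0}L^{1-c_0/20}$. By (T3), the truncated sum has variance at most $CR^{C_0}L^{2+1/10-1/7}$. So there are constants $J$ and $c'>0$ such that $L_0=K^J\ge R$ and, for $L\ge L_0$,
\begin{equation}\label{lln}
\PP(\text{an $L$-interval contains more than $\mu L$ defectors})\le L^{-c'},\quad R^{C_0}L^{-1/7}\le L^{-1/8}.
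\end{equation}

Let $\zeta=\min(1/(20J),c'/10,1/100)$, and let $L_{k+1}$ be the smallest power of $A_0$ with $L_{k+1}\ge L_k^{1+\zeta}$. Put $r(L)=L^{1+\zeta/10}$, $\phi_0=3/4$ and $\phi_{k+1}=\phi_k-L_k^{-\zeta/2}$, so that $\phi_k\ge1/2$. The \emph{system of} an $L_k$-interval $I$ consists of the selected cooperators starting within $r(L_k)$ of $I$ and the defectors starting within $3r(L_k)$ of $I$. We call $I$ \emph{healthy} if at least $\phi_kL_k$ cooperators from $I$ are $L_k$-strong in this system. We prove that the probability $\pi_k$ of the contrary satisfies $\pi_k\le L_k^{-6\zeta}$.

\step{Step 1: The first scale}
For $u=K^j$ with $1\le j\le J$, consider the system made of all the defectors and of the selected cooperators of a $u$-interval. Let $q_j$ be the mean fraction of its cells that do not provide a $u$-strong cooperator.

By unimodality of $p_t$, a defector has on average at most $Cu^2$ appointments with selected cooperators before time $u^2$. By translation invariance and (T2), a given cell has a selected cooperator with more than $\mu u^2$ such appointments with probability at most $C/K$. In particular $q_1\le CK^{-1/2}$.

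By Lemma \ref{rw}(d), two cooperators from the same $u$-interval have at least $u$ appointments before time $(Ku)^2$, except with probability $C/K$. Consider the $u$-strong cooperators of this interval that have at most $\mu(Ku)^2$ appointments with defectors before that time. They all live until then. Any of them that has $u$ appointments with each of $u/2$ others is $Ku$-strong. Markov's inequality gives $q_{j+1}\le C(q_j+1/K)$. Since $J$ is a constant, $\pi_0\le4q_J\le CK^{-1/2}\le L_0^{-6\zeta}$.

\step{Step 2: From one scale to the next}
Write $L=L_k$ and $L'=L_{k+1}$, and work in the system of an $L'$-interval $I'$. The region within $4r(L')$ of $I'$ meets at most $L^{2\zeta}$ $L$-intervals. Let $u$ range over the powers of $A_0$ in $[L,L']$. Consider the following events in this region.
\begin{enumerate}
\item Each $L$-interval initially contains at most $\mu L$ defectors.
\item The unhealthy $L$-intervals are contained in one interval $Y$, possibly empty, of length $|Y|\le9r(L)$. We take the smallest such $Y$.
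\item For each $u$, no defector or selected cooperator moves by more than $uL^{\zeta/20}$ before time $u^2$.
\item For each $u$, each selected cooperator has at most $C\mu u^2$ appointments with the defectors of the system before time $u^2$.
\item For each $u$ and $U=A_0u$, at most $U/10$ selected cooperators from each $U$-interval move by more than $U/2$ before time $u^2$.
\end{enumerate}
By \eqref{lln}, (1) fails with probability at most $L^{2\zeta-c'}$. Two $L$-intervals at distance more than $7r(L)$ have disjoint systems at distance at least $L$. So (2) fails with probability at most $L^{4\zeta}(\pi_k^2+L^{-1/8})$. Given (1), events (3) to (5) fail with probability smaller than any power of $1/L$, by Lemma \ref{rw}(a),(b) and Chernoff bounds. For (4), we condition on the path of the cooperator; the mean is then at most $C\mu u^2$ by unimodality of $p_t$.

Let $\mathcal S_u$ be the set of selected cooperators that
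\begin{itemize}
\item are $L$-strong in the system of their own $L$-interval;
\item start within $r(L')/2-10uL^{\zeta/20}$ of $I'$;
\item do not visit $Y$ before time $\min(u,|Y|)^2$.
\end{itemize}
This set decreases with $u$ and is known at time $u^2$. We show that its members are $u$-strong. For $u=L$ this follows from monotonicity, because by (3) the additional defectors play no role before time $L^2$.

Let $U=A_0u\le L'$. By (4), the members of $\mathcal S_u$ live until time $U^2$. Let $\cc\in\mathcal S_U$, and let $y$ be its position at a time in $[U^2/2,U^2]$. Either $y\notin Y$ or $|Y|\le U$. In both cases, some $U$-interval lies within $4U$ of $y$ and at distance at least $U$ from $Y$. It consists of healthy $L$-intervals. By (3) and (5), it provides at least $U/3$ members of $\mathcal S_u\setminus\{\cc\}$ that are within $5U$ of $y$ at time $u^2$.

Condition on the history up to time $u^2$ and on the path of $\cc$. The numbers of appointments of $\cc$ with the other members of $\mathcal S_u$ during $[U^2/2,U^2]$ are then independent. By the lower bound on $p_t$, their total mean is at least $cU^2$. Each of them satisfies $\E G^2\le CU\E G$. By the lower tail bound for sums of independent nonnegative variables, their sum is at least $cU^2/2$, except with probability $e^{-cU}$. We exclude these events for all $\cc$ and $u$. Then the wealth of $\cc$ at time $U^2$ is at least $(cR-CS\mu)U^2$, so $\cc$ is $U$-strong.

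By (3), the cooperators that visit $Y$ before time $|Y|^2$ start in an interval of length $Cr(L)L^{\zeta/20}\le L'L^{-\zeta/2}$. So $I'$ is healthy, and
\[
\pi_{k+1}\le L^{4\zeta}(\pi_k^2+L^{-1/8})+L^{2\zeta-c'}+L^{-1}\le4L^{-8\zeta}\le L_{k+1}^{-6\zeta}.
\]

\step{Step 3: Conclusion}
By Lemma \ref{rw}(a) and (T2), the probability that a defector outside the system of an $L_k$-interval meets a cooperator of this system before time $L_k^2$ tends to $0$. So for all large $k$, the true system has on average at least $1/4$ living cooperator per cell at time $L_k^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
The upper bound on $\rho_C(\infty)$ was proved in Section \ref{model}. For the rest, we show that the system reaches a configuration to which Proposition \ref{takeoff} applies.

\step{Step 1: A common starting point for all $\eps$}
We define a step $m$, a density $g$, a set $\Phi$ of cooperators, and the notion of a \emph{fed} defector.
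\begin{itemize}
\item If $\eps\le R^{-B^3}$, we take $m$ from Theorem \ref{dil} and $g=f_m$. The set $\Phi$ consists of the cooperators alive at $\tau_m$. A defector is fed if it is as in Theorem \ref{dil}(iii), or once it has played with a cooperator after $\tau_m$.
\item If $\eps>R^{-B^3}$, we take $m=1$ and $g=\eps^2$. The set $\Phi$ consists of the cooperators that are ever initiated. A defector is fed once it has played with an initiated cooperator.
\end{itemize}
In both cases $\Phi$ has density at most $Cg$. Let $\bar m$ be such that $K^3/g\le2^{\bar m}<2K^3/g$. Then $K^3/2\le2^{\bar m-m}\le R^C$. The living particles at $\tau_m$ have density at most $R^C2^{-m}$, by Theorem \ref{dil}(i),(ii) in the first case. Hence the population is $R^C$-bounded up to $\bar m$.

With probability at least $1-C/K$, two cooperators from $[0,2^{\bar m}]$ form a rich couple at step $m$. In the first case this is Theorem \ref{dil}(iv). In the second case, the number of sites of this interval that no defector visits in step $0$ has mean at least $c2^{\bar m}$ and variance at most $C2^{\bar m}$. Independently, with probability at least $c\eps^2$, each of these sites carries two cooperators that stay there and play.

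\step{Step 2: Counting the defectors}
Write $K=2^b$. Let $\mathcal E$ be the event that $\Calm(i,i+b)$ holds for all $m-1\le i\le\bar m$ and all $O=\{o\}$ with $o\in2^i\Z$ and $|o|\le10K2^{\bar m}$. There are at most $R^C$ such conditions. So by \eqref{pcalm}, $\PP(\mathcal E^c)\le\exp(-R^c)$.

On $\mathcal E$, for these centers and $i\ge m$, the set $A_{i,i+b+1}$ contains at most $CK^2R^{1/2}$ defectors that are unfed at $\tau_i$. In the first case this is Lemma \ref{calm}(c) with $w=2R^{1/2}$. In the second case, the income of these defectors comes from novices, each of which plays at most $w_0/S+1$ games. If there are $M$ such defectors, their average income is thus at most $CRK2^i/M$. Lemma \ref{calm}(c) gives $M\le CK(K+RK/M)$, and the bound follows. In the second case it also holds for $i=0$, since there is no overflow.

So, on $\mathcal E$ and in this region, a member of $\Phi$ feeds at most $CK^2R^{1/2}$ new defectors in each step. Let $F$ be the number of defectors from $[-2K2^{\bar m},2K2^{\bar m}]$ that are fed by time $\tau_{\bar m}$. With Theorem \ref{dil}(iii) and $R^{-\beta}\le CK^{-20}$, we obtain
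\begin{equation}\label{F}
\E[F;\mathcal E]\le CK^4\big(R^{1-\beta}+K^2R^{1/2}\big)\log R\le RK^{-15}.
\end{equation}

\step{Step 3: Checking the criterion}
We restart the process at $\tau_{\bar m}$, with $\ell=2K2^{\bar m}$. By translation invariance we may consider the cell $[-\ell/2,\ell/2)$.

For (T1), choose a rich couple given by Step 1. At time $\tau_i$, center a set $A_{i,i+b+1}$ at the point of $2^i\Z$ nearest to each of its two members. Let $\mathcal D_i$ be the set of defectors in these two sets if there are at most $RK^{-10}$ of them, and $\mathcal D_i=\emptyset$ otherwise. On $\mathcal E\cap\{F\le RK^{-11}\}$ the first alternative holds for $m\le i<\bar m$, and the couple plays with no other defector. By Lemma \ref{couple} and \eqref{F}, the couple is rich at step $\bar m$, except with probability $C(\log R)/K$. By Lemma \ref{calm}(a) it is then in the cell. This gives (T1).

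The tail bound in (T2) is a Poisson bound in the second case. In the first case, let $x=2^{n-\bar m}\ge2K$. On $\Calm(\bar m,n)$ with $O=\{0\}$, the number $\nu'$ is at most a sum of $R^Cx$ translates of $\nu$. By Theorem \ref{dil}(ii), Minkowski's inequality and \eqref{pcalm},
\[
\PP(\nu'>z)\le R^Cx^2z^{-1-c}+R^C\exp(-x^{1/20}/4).
\]
Taking $x$ of order $\max(2K,z^{c/4})$ gives the tail bound. It implies $\E[\nu';\mathcal E^c]\le1$. On $\mathcal E$ we have $\nu'\le F+CK^2R^{1/2}$. So \eqref{F} gives $\E\nu'\le RK^{-11}$.

Condition (T3) is Lemma \ref{mix}.

\step{Conclusion}
By Proposition \ref{takeoff},
\[
\rho_C(\infty)\ge\frac1{4\ell}\ge\frac{g}{16K^4}\ge R^{-1}\eps^{2+3\theta},
\]
and $3\theta\le R^{-\gamma}$ with $\gamma=\beta/50$. Finally $\rho_D(\infty)\le RK^{-11}/\ell\le R\rho_C(\infty)$. \qed

\section{On extensions to other models}

The proof uses $P>0$ in Lemma \ref{calm}(c). It uses the coin in the games between defectors to construct lineages. It uses the dimension throughout, since the $\sqrt t$ meetings of two walks are what pays for the survival of a couple. The constant $R_0$ is not optimized, and it depends on the speed $d$.

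We prove nothing about $\Z^2$, where two walks meet only about $\log t$ times, nor about the model with births. We do not know whether a positive initial proportion of cooperators is needed in the plane.

\end{document}
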